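\documentclass{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{keybox}{colframe=blue!60, colback=blue!3, boxrule=0.5pt, arc=5pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\dt}{\Delta t}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\re}{\operatorname{Re}}

\title{Order barriers for the automated discovery of time-stepping schemes using Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
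\maketitle

\begin{abstract}
A two-layer Graph Neural Network (GNN), trained on a first-order residual of the heat equation, was recently seen to discover the second-order midpoint rule. This raised the question of whether four layers would discover the fourth-order Runge--Kutta scheme. We determine how much order such training can create. We study the explicit constant-coefficient schemes that minimize a loss built on an implicit method, called the teacher. The loss is either volume-weighted least squares on arbitrary data, or any expected norm on data whose modal amplitudes are sign-symmetric. First, for the backward Euler teacher, no depth gives order three, and under the Fourier condition the midpoint rule is the only second-order scheme that can be discovered. Second, for every A-stable Pad\'e teacher of order $q$ with $d$ poles, the largest order in time is $q+1$ if $d$ is odd and $q$ if $d$ is even. This bound holds for all depths, meshes and time steps, with a uniform gap on the coefficients. It is attained on two-cell meshes when order $q$ is built into the model. Hence an order $k\ge2$ can be learned from such a teacher of lower order exactly when $k$ is not a multiple of four. Finally, under the Fourier condition, the volume-weighted absolute backward Euler residual cannot produce order four at any depth, whatever the data.
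\end{abstract}

\section{Introduction}

\paragraph{Discovery as a goal for learned solvers}
A trained network can sometimes be turned into a formula by symbolic regression \cite{cranmer}. Garnier, Viquerat and Hachem \cite{gvh} applied this idea to finite volume (FV) schemes for the heat equation. They trained a GNN with two message-passing layers on a physics-informed loss \cite{raissi}, without labels, and read off the explicit midpoint rule. They then asked whether four layers could learn a full Runge--Kutta method, which we take to mean the classical fourth-order scheme (RK4).

\paragraph{Can a network be more accurate than its loss?}
Their loss is the residual of the backward Euler method, which has order one, whereas the midpoint rule has order two. Koehler and Thuerey \cite{kt} studied effects of this kind under the name of \emph{emulator superiority}. They proved that a small explicit stencil, fitted to an implicit solver on one Fourier mode, can be more accurate than that solver on other modes. These findings lead to two questions:
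\begin{itemize}
\item Why does the midpoint rule appear, and what appears with more layers?
\item How many orders can a learned scheme gain over the method that defines its loss?
\end{itemize}

\paragraph{From expressivity to order barriers}
Expressivity is no obstacle, since $L$ layers can represent a scheme of order $L$. A dataset also offers as many free parameters as one likes, so a parameter count suggests that every order can be reached with suitable data. We show that this count is misleading. A minimizer must interpolate the teacher at \emph{real} points, and real interpolation points are compatible with only finitely many order conditions. For the standard implicit methods we find the exact number.

\paragraph{Contributions and outline.}
Our results concern the order in time of explicit constant-coefficient schemes selected by a loss (Definition~\ref{def:disc}). We call a loss \emph{spectral} if it uses the volume-weighted Euclidean norm, or any norm with sign-symmetric data (Definition~\ref{def:spec}).

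\begin{keybox}
\begin{enumerate}
\item For spectral backward Euler losses we describe, up to closure, all schemes that can be discovered. None has order three. Under the Fourier condition, only the midpoint rule has order two.
\item Under the Fourier condition, the volume-weighted absolute backward Euler residual cannot select order four on any data. One explicit four-layer scheme halves the residual of RK4 on every input.
\item For spectral losses and every A-stable Pad\'e teacher, the largest gain is one order if the number of poles is odd, and zero if it is even. Every rational teacher without poles on the negative axis has a barrier independent of the depth.
\end{enumerate}
\end{keybox}

Sections~\ref{sec:num} and~\ref{sec:gnn} set up the schemes, networks and losses. Section~\ref{sec:be} treats the backward Euler loss, and Section~\ref{sec:pade} states our main theorem. The proofs are in the appendix.

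\section{Numerical framework}\label{sec:num}

\subsection{The discrete heat equation}

We consider $\partial_tT=\alpha\nabla^2T+S$, with a source that is constant in time. A mesh, in any dimension, has cell volumes $V_i>0$ and symmetric conductances $\kappa_{ij}=\alpha A_{ij}/\delta_{ij}$, where $A_{ij}$ is the face area and $\delta_{ij}$ the distance between centroids. Homogeneous Dirichlet faces contribute a conductance $b_i\ge0$. The FV approximation of $\alpha\dt\nabla^2$ is
\begin{equation}
(Zu)_i=\frac{\dt}{V_i}\Big(\sum_j\kappa_{ij}(u_j-u_i)-b_iu_i\Big).
\end{equation}
We use only this weighted graph structure. The operator $Z$ is self-adjoint and nonpositive for the inner product with norm $\|u\|_V^2=\sum_iV_iu_i^2$.

The \emph{Fourier condition} is $\dt\,(b_i+\sum_j\kappa_{ij})\le V_i$ for all $i$. We assume it only where stated. It makes $M=I+Z$ a nonnegative matrix with row sums at most $1$. The spectrum of $Z$ then lies in $[-2,0]$. Since $V_iM_{ij}=V_jM_{ji}$, we also get $\|M\|\le1$ for the norm $\sum_iV_i|u_i|$, and $\|M\|\le\rho$ for the norm $\sum_i|u_i|$ if neighboring volumes differ by a factor of at most $\rho$.

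\subsection{Explicit schemes and implicit teachers}

A function $f$ with $f(0)=1$ defines the time step
\begin{equation}
T_f^+=T+\frac{f-1}{z}(Z)\,U,\qquad U=ZT+\dt\,S .
\end{equation}
The choice $f=e^z$ solves the space-discrete equation exactly. The \emph{order} of $f$ is the largest $k$ with $f(z)=e^z+O(z^{k+1})$, and $f$ is \emph{consistent} if $k\ge1$.

An explicit Runge--Kutta method with $L$ stages corresponds to a real polynomial $p(z)=\sum_jc_jz^j$ of degree at most $L$. We call such a polynomial a \emph{scheme}. Writing $\tau_k(z)=\sum_{j\le k}z^j/j!$, the midpoint rule is $\tau_2$ and RK4 is $\tau_4$.

A \emph{teacher} is a real rational function $R=N/D$ with $N(0)=D(0)=1$ and $D\ne0$ on $(-\infty,0]$. Its order is denoted by $q$. The Pad\'e approximant of $e^z$ with $\deg N=n\ge0$ and $\deg D=d\ge1$ has order $q=n+d$. It is A-stable exactly when $d-2\le n\le d$, and all zeros of $D$ then have positive real part \cite[\S IV.4]{hw}. This family contains backward Euler, Crank--Nicolson, and the Gauss, Radau IA/IIA and Lobatto IIIA/B/C methods \cite[\S IV.5]{hw}.

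\section{Graph neural networks}\label{sec:gnn}

\subsection{Message passing and polynomial schemes}

A message-passing layer computes
\begin{equation}
h_i^l=f^{\rm up}\Big(h_i^{l-1},\sum_jf^{\rm agg}(e_{ij},h_i^{l-1},h_j^{l-1})\Big).
\end{equation}
With fluxes as messages, one layer applies $Z$. Thus $L$ layers compute $U,ZU,\dots,Z^{L-1}U$, and so every scheme in
\[
\mcP_{L,s}=\{p:\ \deg p\le L,\quad c_j=1/j!\ \text{ for } j\le s\},\qquad 0\le s\le\min(q,L).
\]
The parameter $s$ is the order built into the model. For $s=0$ the model only preserves steady states, and for $s=1$ it is consistent. We never build in more than the order of the teacher.

\subsection{Training losses}

The residual of a scheme in the equation of the teacher is
\begin{equation}\label{eq:res}
\res(p)=D(Z)(T_p^+-T_R^+)=\frac{Dp-N}{z}(Z)\,U .
\end{equation}
For backward Euler, $R=1/(1-z)$, this is $T_p^+-T-\dt\,S-ZT_p^+$. After division by $\dt$ it is the physics-informed residual of \cite{gvh}.\footnote{The discrete Laplacian inside the loss is not specified in \cite{gvh}. We take the FV operator used in the rest of that paper.}

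A dataset is a finite list of items $\mcG$. Each consists of a mesh, a time step and a pair $(T,S)$, which may be random. The loss is
\begin{equation}
\mcL(p)=\sum_{\mcG}\E\,\|\res(p)\|_{\mcG}^{\beta},\qquad\beta\ge1,
\end{equation}
and is assumed finite. Positive weights are absorbed into the norms. Removing $D(Z)$ from \eqref{eq:res} gives supervised training on the outputs of the teacher. All our upper bounds on the order hold for that loss too, with the same proofs.

\begin{definition}[Spectral loss]\label{def:spec}
The loss is \emph{spectral} if each item satisfies one of the following:
\begin{enumerate}[(a)]
\item the norm is a multiple of $\|\cdot\|_V$, and the data are arbitrary;
\item the norm is arbitrary, and the law of $U$ is invariant under all sign changes of its coordinates in some eigenbasis of $Z$.
\end{enumerate}
\end{definition}

Case (b) contains the expected value of the mean absolute residual of \cite{gvh} when $T$ and $S$ have independent centered Gaussian modal amplitudes, as for white noise or Mat\'ern fields on the mesh.

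\begin{definition}[Discovered scheme]\label{def:disc}
A scheme is \emph{discovered} if it minimizes $\mcL$ over $\mcP_{L,s}$ and, in case the minimum is zero, is the only minimizer.
\end{definition}

The last clause excludes data that do not determine a scheme. Steady states, for example, are fitted by all schemes.

\begin{remark}
The network need not be linear. Take any family of networks that can approximate the schemes of $\mcP_{L,s}$ in loss. Suppose that a member of minimal loss acts on the data as some $p\in\mcP_{L,s}$, which is what it means to have learned a Runge--Kutta method. Then $p$ also minimizes $\mcL$ over $\mcP_{L,s}$. Extra width or extra input features therefore do not avoid our barriers.
\end{remark}

\section{The physics-informed loss selects the midpoint rule but not RK4}\label{sec:be}

\subsection{Two-cell training datasets}

We borrow the two-cell mesh of \cite{gvh}, made of two equilateral triangles of side $2$. With insulated boundary, $Z(1,-1)=-x\,(1,-1)$ where $x=2\alpha\dt$. Let $\mcG(x)$ be this item with $S=0$ and $T=\pm(1,-1)$, the sign being uniform. It satisfies (b), and its residual vanishes exactly when $p(-x)=R(-x)$. Uniqueness of Hermite interpolation gives the following.

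\begin{lemma}\label{lem:two}
Let $R$ be any teacher, $L>s$, and let $x_1,\dots,x_{L-s}$ be distinct and positive. The scheme discovered on $\mcG(x_1),\dots,\mcG(x_{L-s})$ is the polynomial of degree at most $L$ that interpolates $R$ at each $-x_l$, and $s+1$ times at $0$.
\end{lemma}

At $z=-1$, both $\tau_2(z)$ and $1/(1-z)$ equal $1/2$. So a consistent two-layer model trained on $\mcG(1)$ discovers exactly the midpoint rule.

\subsection{Theoretical results}

The next theorem shows that this coincidence cannot be continued to higher order.

\begin{keybox}
\begin{theorem}[Schemes discovered from backward Euler]\label{thm:be}
Let $p$ be discovered from the backward Euler teacher with a spectral loss, at any depth $L\ge1$.
\begin{enumerate}[(i)]
\item There is a sum $X$ of $L+1$ independent Bernoulli variables with $c_j=\Pr(X>j)$ for all $j$. Conversely, every such polynomial with $c_0=1$ is a limit of discovered schemes.
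\item If $p$ has order at least two, then $c_3\le\frac12(1-\ln2)<\frac16$. So $p$ has order at most two.
\item If the dataset satisfies the Fourier condition and $p$ is consistent, then $c_2\ge1-(2/3)^{L-1}$. So $p$ has order two only if $L=2$ and $p$ is the midpoint rule.
\end{enumerate}
\end{theorem}
\end{keybox}

With four layers, (iii) gives $c_2\ge19/27$, whereas RK4 has $c_2=1/2$.

\begin{remark}
Take $L=2$, $s=1$, the loss $\sum\E\|\res\|_V^2$ and a common time step. The residual is $Z(c_2(I-Z)-I)U$, so the derivative of the loss at $c_2=1/2$ is $\sum\E\|Z^2U\|_V^2-\sum\E\|ZU\|_V^2$. These two terms scale as $\dt^6$ and $\dt^4$. Hence every dataset with $ZU\not\equiv0$ discovers the midpoint rule at exactly one value of $\dt$. This suggests an explanation of the finding in \cite{gvh}, although we have not rerun that experiment.
\end{remark}

\subsection{Absolute residuals on arbitrary data}

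We now drop the assumption that the loss is spectral. Under the Fourier condition, the next theorem covers the volume-weighted absolute residual on every mesh, and the unweighted one on meshes with equal volumes.

\begin{theorem}[Arbitrary data]\label{thm:mae}
Let the teacher be backward Euler, and suppose that $\|I+Z\|\le1$ in the norm of each item.
\begin{enumerate}[(i)]
\item For each $p\in\mcP_{L,1}$ of order at least two there is $\tilde p\in\mcP_{L,1}$, independent of the dataset, such that $\|\res(\tilde p)\|\le2(\sqrt3/2)^{L-1}\|\res(p)\|$ on every input.
\item The scheme $\tilde p=1+z+\frac56z^2+\frac5{12}z^3+\frac1{12}z^4$ satisfies $\|\res(\tilde p)\|\le\frac12\|\res(\tau_4)\|$ on every input. If only $\|I+Z\|\le\frac54$, this holds with the factor $\frac{50}{51}$.
\item Every discovered scheme has order at most three. Order three is attained, for the volume-weighted absolute residual, on a weighted path with five nodes.
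\end{enumerate}
\end{theorem}

By (ii), under the Fourier condition the unweighted loss of \cite{gvh} cannot discover RK4 on any dataset whose neighboring volumes differ by a factor of at most $5/4$. Parts (i) and (ii) also restrict approximate minimizers. The example in (iii) shows that Theorem~\ref{thm:be} needs its hypothesis on the loss.

\section{A discovered scheme gains at most one order on a Pad\'e teacher}\label{sec:pade}

One may hope that a more accurate residual leaves more room for discovery. Our main theorem settles this for all A-stable Pad\'e teachers and spectral losses.

\begin{keybox}
\begin{theorem}[Order barrier]\label{thm:main}
Let $R$ be an A-stable Pad\'e approximant of order $q$ with $d$ poles, and set
\[
q^*=\begin{cases}q+1&\text{if $d$ is odd},\\ q&\text{if $d$ is even}.\end{cases}
\]
\begin{enumerate}[(i)]
\item There is $\gamma>0$, depending only on $R$, such that every scheme discovered from $R$ with a spectral loss satisfies
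\[
\max_{j\le q^*+1}\Big|c_j-\frac1{j!}\Big|\ge\gamma .
\]
In particular, its order is at most $q^*$, for all depths, meshes and time steps.
\item For every $L\ge q+1$, a scheme of order $q^*$ is discovered in $\mcP_{L,q}$ on two-cell meshes with suitable time steps. For each $s<q$, it is a limit of schemes discovered in $\mcP_{L,s}$.
\end{enumerate}
\end{theorem}
\end{keybox}

\begin{table}[ht]
\centering
\caption{Largest order that can be discovered with a spectral loss.}
\medskip
\begin{tabular}{lccc}
\toprule
Teacher & $(n,d)$ & Teacher order $q$ & Barrier $q^*$\\
\midrule
Backward Euler & $(0,1)$ & 1 & 2\\
Crank--Nicolson & $(1,1)$ & 2 & 3\\
Lobatto IIIC, two stages & $(0,2)$ & 2 & 2\\
Radau IIA, two stages & $(1,2)$ & 3 & 3\\
Gauss, two stages & $(2,2)$ & 4 & 4\\
Radau IIA, three stages & $(2,3)$ & 5 & 6\\
\bottomrule
\end{tabular}
\end{table}

The idea of the proof is to encode the depth and the dataset in one nonnegative random variable $Y$. The order condition of index $q^*+1$ then reads $\E\Psi(Y)=0$, where $\Psi$ depends only on the teacher. We show that $\Psi$ is positive.

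\begin{corollary}
Let $k\ge2$. With a spectral loss, a scheme of order at least $k$ can be discovered from some A-stable Pad\'e teacher of order less than $k$ if and only if $k$ is not a multiple of four.
\end{corollary}

Indeed, we need $q=k-1$ with $d$ odd. As $d$ runs over the odd integers, the possible orders $q$ are $1,2$, then $4,5,6$, then $8,9,10$, and so on. The fourth order, which is the one asked about in \cite{gvh}, is thus the first that cannot be learned from any of these teachers of lower order.

A barrier also exists outside the Pad\'e family. We do not claim that the following bound is sharp.

\begin{theorem}[General teachers]\label{thm:gen}
If $N$ and $D$ have degree at most $d$, with $d\ge1$, then every scheme discovered from $R=N/D$ with a spectral loss has order at most $3d+1$.
\end{theorem}

\section{Related Work}

\paragraph{Learned schemes and emulator superiority}
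Our question and the two-cell mesh come from \cite{gvh}. The closest theory is that of Koehler and Thuerey \cite{kt}, also presented in \cite{koehler}. It proves that superiority occurs for linear emulators with few parameters, trained on one mode of a periodic grid. We bound its size, measured in order, for any number of modes and layers. Methods trained on fine simulations \cite{barsinai}, or with a penalty on Taylor coefficients \cite{guo}, receive information that our losses do not contain.

\paragraph{Minimal residual time stepping}
Botchev, Sleijpen and van der Vorst \cite{botchev} treat a few minimal residual iterations on an implicit step as an explicit scheme, and study its stability. In the Euclidean case, the factorization behind Theorem~\ref{thm:be}(i) is the familiar one for minimal residual polynomials. Locating the zeros of an extremal polynomial by constructing a better competitor is a classical method of Fej\'er \cite{fejer}. We use it in Lemma~\ref{lem:zeros} and Theorem~\ref{thm:mae}.

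\paragraph{Classical order barriers}
Dahlquist's first barrier \cite{dahlquist} also depends on a parity. N{\o}rsett and Wolfbrandt \cite{nw} bound the order of rational approximations with real poles, and order stars \cite{whn} unify many such results. Those barriers come from stability or from the form of the method. Here the model class contains schemes of every order up to $L$, and the barrier comes from the loss.

\section{Conclusion}

Training on a residual can create accuracy that the residual does not have, as the midpoint rule of \cite{gvh} shows. For spectral losses and A-stable Pad\'e teachers, that gain of one order is already the largest possible, and it requires an odd number of poles. More layers do not increase it.

Our results concern the order in time of constant-coefficient schemes. They do not address spatial corrections such as the 2-hop scheme of \cite{gvh}, nor weight penalties or early stopping. The unweighted absolute residual on strongly graded meshes is covered only for sign-symmetric data. The sharp barrier for general teachers remains to be found.

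\begin{thebibliography}{99}
\bibitem{bgm} G. A. Baker and P. Graves-Morris. \emph{Pad\'e Approximants}, 2nd ed. Cambridge University Press, 1996.
\bibitem{barsinai} Y. Bar-Sinai, S. Hoyer, J. Hickey and M. P. Brenner. Learning data-driven discretizations for partial differential equations. \emph{PNAS} 116, 2019.
\bibitem{botchev} M. A. Botchev, G. L. G. Sleijpen and H. A. van der Vorst. Stability control for approximate implicit time-stepping schemes with minimal residual iterations. \emph{Appl. Numer. Math.} 31, 1999.
\bibitem{cranmer} M. Cranmer et al. Discovering symbolic models from deep learning with inductive biases. \emph{NeurIPS}, 2020.
\bibitem{dahlquist} G. Dahlquist. Convergence and stability in the numerical integration of ordinary differential equations. \emph{Math. Scand.} 4, 1956.
\bibitem{fejer} L. Fej\'er. \"Uber die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen. \emph{Math. Ann.} 85, 1922.
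\bibitem{gvh} P. Garnier, J. Viquerat and E. Hachem. Automated discovery of finite volume schemes using Graph Neural Networks. arXiv:2508.19052, 2025.
\bibitem{guo} Y. Guo et al. Personalized algorithm generation: a case study in learning ODE integrators. \emph{SIAM J. Sci. Comput.} 44, 2022.
\bibitem{hw} E. Hairer and G. Wanner. \emph{Solving Ordinary Differential Equations II}, 2nd ed. Springer, 1996.
\bibitem{kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press, 1985.
\bibitem{karlin} S. Karlin. \emph{Total Positivity}, Vol. I. Stanford University Press, 1968.
\bibitem{koehler} F. Koehler. From numerical simulators of PDEs to neural emulators and back. arXiv:2608.24547, 2026.
\bibitem{kt} F. Koehler and N. Thuerey. Neural emulator superiority: when machine learning for PDEs surpasses its training data. \emph{NeurIPS}, 2025. arXiv:2510.23111.
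\bibitem{nw} S. P. N{\o}rsett and A. Wolfbrandt. Attainable order of rational approximations to the exponential function with only real poles. \emph{BIT} 17, 1977.
\bibitem{raissi} M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks. \emph{J. Comput. Phys.} 378, 2019.
\bibitem{whn} G. Wanner, E. Hairer and S. P. N{\o}rsett. Order stars and stability theorems. \emph{BIT} 18, 1978.
\end{thebibliography}

\appendix

\section{Discovered schemes interpolate their teacher}

Zeros are counted with multiplicity, and $[z^k]f$ is the $k$-th Taylor coefficient of $f$ at $0$. By Definition~\ref{def:disc}, $p$ is not discovered if some $\tilde p\ne p$ in $\mcP_{L,s}$ has $\mcL(\tilde p)\le\theta\mcL(p)$ with $\theta<1$.

\begin{lemma}\label{lem:zeros}
Let $p\ne R$ be discovered with a spectral loss, and let $[-\Lambda,0]$ contain the spectra of all items. Then $R-p$ has at least $L+1$ zeros in $[-\Lambda,0]$.
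\end{lemma}

\begin{proof}
If $g$ is real and $|g|\le\theta$ on $[-\Lambda,0]$, then on each item
\begin{equation}\label{eq:contr}
\E\|g(Z)\res(p)\|^\beta\le\theta^\beta\,\E\|\res(p)\|^\beta .
\end{equation}
In case (a) this is the spectral theorem. In case (b) it is the contraction principle \cite{kahane}: the left side is convex in the vector of eigenvalues of $g(Z)$, and equals the right side at every vertex of the cube with coordinates $\pm\theta$.

Suppose that $R-p$ has at most $L$ zeros in $[-\Lambda,0]$, and let $W$ be the monic polynomial with these zeros. Since $s\le q$, it is divisible by $z^{s+1}$. So $\tilde p=p+\eta W$ lies in $\mcP_{L,s}$ for all real $\eta$. The function $W/(R-p)$ is continuous and nonzero on $[-\Lambda,0]$. For a small $\eta\neq0$ of suitable sign, $g=1-\eta W/(R-p)$ therefore satisfies $|g|\le\theta<1$ there. As $R-\tilde p=g\,(R-p)$, inequality \eqref{eq:contr} gives $\mcL(\tilde p)\le\theta^\beta\mcL(p)$, a contradiction.
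\end{proof}

\section{The backward Euler teacher}

\subsection{Spectral losses}

\begin{proof}[Proof of Theorem~\ref{thm:be}]
The polynomial $1-(1-z)p$ has degree at most $L+1$ and equals $1$ at $z=1$. By Lemma~\ref{lem:zeros}, there are $0\le x_0\le\dots\le x_L\le\Lambda$ with
\[
1-(1-z)p(z)=\prod_{l=0}^L\frac{z+x_l}{1+x_l}=\E z^X,
\]
where $X$ is a sum of independent Bernoulli variables with means $1/(1+x_l)$. Thus $p=\E\frac{1-z^X}{1-z}=\sum_j\Pr(X>j)z^j$. Conversely, if $c_0=1$, one of the means equals $1$. Approximate the others by distinct numbers in $(0,1)$ and apply Lemma~\ref{lem:two} with $s=0$. This proves (i).

If $p$ is consistent, the product is $O(z^2)$. So $x_0=x_1=0$, and
\[
1-c_2=\Pr(X=2)=\prod_{l=2}^L\frac{x_l}{1+x_l}.
\]
Under the Fourier condition we may take $\Lambda=2$, which gives (iii). If $c_2=1/2$, then $x_l>0$ for $l\ge2$, and
\[
c_2-c_3=\Pr(X=3)=\frac12\sum_{l=2}^L\frac1{x_l}\ge\frac12\sum_{l=2}^L\ln\Big(1+\frac1{x_l}\Big)=\frac{\ln2}2 .
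\]
Since $\ln2>2/3$, this proves (ii).
\end{proof}

\subsection{Arbitrary data}

\paragraph{Proof sketch}
\begin{enumerate}
\item We write the residual as a polynomial in the contraction $M=I+Z$.
\item Moving a distant root of this polynomial to the origin lowers the residual on every input.
\item Order four forces a distant root when $L\ge5$, and RK4 is handled directly.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:mae}]
Put $w=1+z$. The relation $1-(1-z)p(z)=z^2Q(w)$ is a bijection between $\mcP_{L,1}$ and the real polynomials $Q$ of degree at most $L-1$ with $Q(2)=1$. We have $Q(1)=1-c_2$ and $\res(p)=-ZQ(M)U$.

\emph{(i)} Let $a_1,\dots,a_{L-1}$ be the roots of $Q$, placing missing roots at infinity. Set $\zeta_l=(2-a_l)/(1-a_l)$, with $\zeta_l=1$ at infinity. Then $\prod_l\zeta_l=Q(2)/Q(1)=2$. Call a root \emph{distant} if $|\zeta_l|<2/\sqrt3$. For a finite distant root $a$, with $t=|1-a|$, the parallelogram law gives
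\[
|a|^2=2+2t^2-|2-a|^2>2+\tfrac23t^2\ge(1+t/\sqrt3)^2 .
\]
The function $g_a(w)=\frac{(2-a)w}{2(w-a)}$ satisfies $g_a(2)=1$. The moduli of its Taylor coefficients at $0$ sum to
\[
\frac{|2-a|}{2(|a|-1)}\le\frac{\sqrt3}2\,\frac{|2-a|}{|1-a|}<1 .
\]
For $a=\infty$ take $g_a=w/2$, whose sum is $1/2<\sqrt3/2$.

Let $g$ be the product of the $g_a$ over the distant roots. These roots are closed under conjugation, so $gQ$ is a real polynomial of degree at most $L-1$ with value $1$ at $2$. It defines $\tilde p\in\mcP_{L,1}$ with $\res(\tilde p)=g(M)\res(p)$. Since $\|M\|\le1$, and each other root has $\frac{\sqrt3}2|\zeta_l|\ge1$,
\[
\|g(M)\|\le\prod_{a_l\text{ distant}}\frac{\sqrt3}2|\zeta_l|\le\prod_{l=1}^{L-1}\frac{\sqrt3}2|\zeta_l|=2\Big(\frac{\sqrt3}2\Big)^{L-1}.
\]

\emph{(ii)} The polynomials $Q$ of $\tau_4$ and $\tilde p$ are $(w+1)(6-w+w^2)/24$ and $(w+1)w^2/12$. Hence $\res(\tilde p)=2M^2(6-M+M^2)^{-1}\res(\tau_4)$. If $\|M\|\le\rho<2$, a Neumann series bounds this operator by $2\rho^2/(6-\rho-\rho^2)$. Take $\rho=1$ and $\rho=5/4$.

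\emph{(iii)} Suppose that $p$ is discovered and has order at least four. By (ii), $L\ge5$. By the proof of (i), there is no distant root. So $2\ge(2/\sqrt3)^{L-1}$, which forces $L=5$, and $Q$ has degree four. Factor over the reals:
\[
2Q(1+z)=1+\tfrac23z+\tfrac14z^2+\dots=(1+u_1z+v_1z^2)(1+u_2z+v_2z^2).
\]
Write $u_{1,2}=\frac13\pm\delta$ with $\delta\ge0$, and put $m_l=1+u_l+v_l$. The two numbers $\zeta$ attached to the $l$-th factor have product $m_l$ and sum $2+u_l$. From $v_1+v_2+u_1u_2=\frac14$ we get $m_1+m_2=\frac{101}{36}+\delta^2$, while $m_1m_2=2$. So both $m_l$ are positive and $\delta^2\ge2\sqrt2-\frac{101}{36}>0.15^2$. This gives $2+u_1>2.48$.

On the other hand $m_2\ge\frac43$, so $m_1\le\frac32$. Two moduli that are at least $2/\sqrt3$ and have product at most $\frac32$ have sum at most $\frac2{\sqrt3}+\frac{3\sqrt3}4<2.46$. This is a contradiction.

For the example, take a path with $V_i=\lambda^i$ for $1\le i\le5$, $\kappa_{i,i+1}=\lambda^i$, $b_5=\lambda^5$ and all other $b_i=0$. The step $\dt=\lambda/(\lambda+1)$ satisfies the Fourier condition. In the basis $e_i=\mathbf 1_i/V_i$, the volume-weighted absolute norm is the usual $\ell^1$ norm. As $\lambda\to\infty$, the matrix of $M$ tends to the shift $e_i\mapsto e_{i+1}$, $e_5\mapsto0$.

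The scheme $\tau_3$ has $6Q=2+w^2$. For large $\lambda$ the matrix $Z(2+M^2)$ is invertible, so we may take $T=0$ and choose $S$ with $\res(\tau_3)=e_1$. A general element of $\mcP_{3,1}$ has $6Q=(1-\frac u3-\frac{2v}3)(2+w^2)+uw+vw^2$. Its residual is
\[
\Big(1-\frac u3-\frac{2v}3\Big)e_1+(uM+vM^2)(2+M^2)^{-1}e_1 .
\]
The second term equals $\frac u2e_2+\frac v2e_3-\frac u4e_4-\frac v4e_5$, up to an error $o(1)(|u|+|v|)$ as $\lambda\to\infty$. The norm of the residual is thus at least $1+(\frac1{12}-o(1))(|u|+|v|)$. For large $\lambda$, $\tau_3$ is the unique minimizer.
\end{proof}

\section{The barrier for Pad\'e teachers}

In this section $R=N/D$ is the $(n,d)$ Pad\'e approximant, with $d-2\le n\le d$. We use the classical formulas \cite{bgm,hw}
\begin{equation}\label{eq:pade}
D(z)=\sum_{j=0}^d\frac{(q-j)!\,d!}{q!\,j!\,(d-j)!}(-z)^j,\qquad
D(z)e^z-N(z)=(-1)^dC\,z^{q+1}\,\E e^{zB}.
\end{equation}
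Here $C=\frac{n!\,d!}{q!\,(q+1)!}$, and $B$ has density proportional to $t^d(1-t)^n$ on $(0,1)$.

\paragraph{Proof sketch}
\begin{enumerate}
\item We show that $|D|$ increases along the imaginary axis (Lemma~\ref{lem:mod}).
\item An energy estimate then shows that $1/(xD(-x))$ is the Laplace transform of a positive function (Lemma~\ref{lem:step}).
\item We express the next two order conditions as averages involving that function (Lemma~\ref{lem:id}). The parity of $d$ decides which of the two cannot vanish.
\end{enumerate}

\subsection{A positivity property of Pad\'e denominators}

Put $u(x)=D(-x)$. Its zeros have negative real part, and $u(0)=1$.

\begin{lemma}\label{lem:mod}
The function $\xi\mapsto|u(\ii\xi)|$ is increasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
The computation is a case of Ramanujan's product formula for confluent hypergeometric series, and we give it in full. Let $v(x)=u(-x)$, $\vartheta=x\,\frac{\mathrm d}{\mathrm dx}$ and $m=q+1$. By \eqref{eq:pade},
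\[
\vartheta^2u=(m+x)\vartheta u-d\,xu,\qquad\vartheta^2v=(m-x)\vartheta v+d\,xv .
\]
So $P=uv$, $A=u\,\vartheta v-v\,\vartheta u$ and $G=\vartheta u\,\vartheta v$ satisfy
\[
\vartheta^2P=m\vartheta P-xA+2G,\qquad\vartheta A=mA-x\vartheta P+2d\,xP,\qquad\vartheta G=2mG-d\,xA .
\]
Write $P=\sum P_kx^{2k}$, $G=\sum G_kx^{2k}$ and $A=\sum A_kx^{2k-1}$. Then
\begin{gather*}
2k(2k-m)P_k=2G_k-A_k,\qquad 2(m-k)G_k=d\,A_k,\\
(2k-1-m)A_k=2(d+1-k)P_{k-1}.
\end{gather*}
Eliminating $G_k$ and $A_k$ gives
\[
k(m-k)(m-2k)(m+1-2k)\,P_k=-(n+1-k)(d+1-k)\,P_{k-1}.
\]
For $1\le k\le d-1$ we have $m\ge2d-1>2k$ and $n+1-k\ge0$. So $(-1)^kP_k\ge0$ by induction from $P_0=1$. Also $(-1)^dP_d$ is the square of the leading coefficient of $u$. The claim follows from $|u(\ii\xi)|^2=\sum_k(-1)^kP_k\xi^{2k}$.
\end{proof}

Let $\sigma$ be the function on $[0,\infty)$ with Laplace transform $\hat\sigma(x)=1/(xu(x))$, extended by zero to $t<0$. On $[0,\infty)$ it is an exponential polynomial, with $\sigma(0)=0$ and limit $1$ at infinity. In filter theory it is the step response of $1/u$, and the next proof is a passivity argument of the kind used there.

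\begin{lemma}\label{lem:step}
We have $\sigma(t)>0$ for all $t>0$.
\end{lemma}

\begin{proof}
The transform of $\sigma'$ is $1/u$. So the transform of $t\sigma'(t)$ is $u'/u^2=H\hat\sigma$, where $H(x)=xu'(x)/u(x)$. The rational function $H$ is bounded at infinity and has its poles in $\re x<0$. It is therefore the transform of a finite real measure $\nu$ on $[0,\infty)$, and $t\sigma'=\nu*\sigma$. By Lemma~\ref{lem:mod},
\[
\re H(\ii\xi)=\xi\,\frac{\mathrm d}{\mathrm d\xi}\ln|u(\ii\xi)|\ge0\qquad\text{for all real }\xi.
\]
Fix $t_0>0$ and let $\sigma_0=\sigma\mathbf 1_{[0,t_0]}$. On $[0,t_0]$ we have $\nu*\sigma=\nu*\sigma_0$. Plancherel's theorem gives
\[
\int_0^{t_0}t\,\sigma\sigma'\,\mathrm dt=\frac1{2\pi}\int_{-\infty}^\infty\re H(\ii\xi)\,|\hat\sigma_0(\ii\xi)|^2\,\mathrm d\xi\ge0 .
\]
Integrating by parts, $t_0\,\sigma(t_0)^2\ge\int_0^{t_0}\sigma^2\,\mathrm dt>0$. So $\sigma$ has no zero on $(0,\infty)$. Since it tends to $1$, it is positive.
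\end{proof}

\subsection{Order conditions as averages}

Let $K(t)=\E\,\sigma(t-B)$. This function is continuous, vanishes at $0$, is positive on $(0,\infty)$ and tends to $1$. For $y\ge0$, define
\begin{align*}
\Psi_{q+1}(y)&=\frac{(1-y)_+^{q+1}}{(q+1)!}+(-1)^dC\,K(y),\\
\Psi_{q+2}(y)&=\frac{(1-y)_+^{q+2}}{(q+2)!}-(-1)^dC\int_0^yK(t)\,\mathrm dt .
\end{align*}
For either parity of $d$, the function $\Psi_{q^*+1}$ is continuous and positive on $[0,\infty)$, and tends to $C$ or to $+\infty$. Hence
\begin{equation}\label{eq:psi}
\psi:=\inf_{y\ge0}\Psi_{q^*+1}(y)>0 .
\end{equation}

\begin{lemma}\label{lem:id}
Let $L\ge q+1$, $\deg p\le L$, and $\omega(z)=\prod_{l=1}^{L-q}(1+y_lz)$ with all $y_l>0$. Suppose that $R-p$ vanishes at the zeros of $\omega$, with multiplicity. Let $Y$ be a sum of independent exponential variables with means $y_l$. Then
\[
[z^k]\,\frac{e^z-p(z)}{\omega(z)}=\E\,\Psi_k(Y)\qquad\text{for }k=q+1,\ q+2 .
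\]
\end{lemma}

\begin{proof}
Fix $0<a<\min_l1/y_l$, so that $1/\omega(z)=\E e^{-zY}$ for $\re z\ge-a$. Let
\[
I_\pm=\frac1{2\pi\ii}\int_{\pm a-\ii\infty}^{\pm a+\ii\infty}\frac{e^z-p(z)}{\omega(z)\,z^{k+1}}\,\mathrm dz .
\]
Since $\deg p-\deg\omega\le q$, the integrand is $O(|z|^{-2})$ between the two lines. Its only possible pole there is $0$, so the required coefficient is $I_+-I_-$.

The function $p/(\omega z^{k+1})$ is analytic and $O(|z|^{-2})$ on $\re z\ge a$, so it does not contribute to $I_+$. By Fubini's theorem and Laplace inversion,
\[
I_+=\E\,\frac1{2\pi\ii}\int_{a-\ii\infty}^{a+\ii\infty}\frac{e^{z(1-Y)}}{z^{k+1}}\,\mathrm dz=\E\,\frac{(1-Y)_+^k}{k!}.
\]

The function $(R-p)/(\omega z^{k+1})$ is analytic and $O(|z|^{-2})$ on $\re z\le-a$, because the zeros of $\omega$ cancel and the poles of $R$ lie on the right. So we may replace $p$ by $R$ in $I_-$. With $x=-z$, formula \eqref{eq:pade} gives
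\[
\frac{e^z-R(z)}{z^{q+2}}=-(-1)^dC\,\hat K(x),\qquad\frac{e^z-R(z)}{z^{q+3}}=(-1)^dC\,\frac{\hat K(x)}x ,
\]
where $\hat K(x)=\hat\sigma(x)\,\E e^{-xB}$. Both functions are integrable on $\re x=a$, and $1/\omega(z)=\E e^{xY}$. Laplace inversion gives $I_-=-(-1)^dC\,\E K(Y)$ for $k=q+1$, and $I_-=(-1)^dC\,\E\int_0^YK$ for $k=q+2$.
\end{proof}

\subsection{The uniform gap and its sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\varepsilon=\max_{j\le q^*+1}|c_j-1/j!|$ and $r=[z^{q+1}]R$. By \eqref{eq:pade}, $|r-1/(q+1)!|=C$. If $L\le q$, then $c_{q+1}=0$ and $\varepsilon\ge1/(q+1)!$. So assume $L\ge q+1$.

By Lemma~\ref{lem:zeros}, $R-p$ vanishes at the zeros of some $W(z)=\prod_{l=0}^L(z+x_l)$ with $0\le x_0\le\dots\le x_L$. If $x_{q+1}=0$, then $c_{q+1}=r$ and $\varepsilon\ge C$. Otherwise put
\[
\omega(z)=\prod_{l=q+1}^L\Big(1+\frac z{x_l}\Big),\qquad\mu=\sum_{l=q+1}^L\frac1{x_l}.
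\]
We give one bound that is useful for small $\mu$ and one for large $\mu$.

\emph{Small $\mu$.} We have $|[z^j](1/\omega)|\le\mu^j$. Lemma~\ref{lem:id} and \eqref{eq:psi} therefore give
\begin{equation}\label{eq:small}
\psi\le[z^{q^*+1}]\,\frac{e^z-p}\omega\le\varepsilon\,(1+\mu)^{q^*+1}.
\end{equation}
This already shows that the order is at most $q^*$.

\emph{Large $\mu$.} Fix a positively oriented contour $\Gamma$ around the poles of $R$, contained in a half-plane $\re\zeta\ge b>0$. The rational function $(R-p)/W$ vanishes at infinity and has all its poles inside $\Gamma$, where $p/W$ is analytic. Cauchy's formula gives, for $z$ near $0$,
\[
R(z)-p(z)=\frac{W(z)}{2\pi\ii}\oint_\Gamma\frac{R(\zeta)}{W(\zeta)\,(z-\zeta)}\,\mathrm d\zeta .
\]
On $\Gamma$ we have $|W(\zeta)|\ge W(b)$. Writing $W_j=[z^j]W\ge0$, we obtain
\[
|r-c_{q+1}|\le C_1\max_{j\le q+1}\frac{W_j}{W(b)},
\]
where $C_1$ depends only on $R$. For subsets $J$ of $\{0,\dots,L\}$,
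\[
W_j=\sum_{|J|=j}\ \prod_{l\notin J}x_l,\qquad
(j+1)W_{j+1}=\sum_{|J|=j}\ \sum_{i\notin J}\ \prod_{l\notin J\cup\{i\}}x_l .
\]
Let $j\le q+1$. If $|J|=j$ and $\prod_{l\notin J}x_l>0$, then $\sum_{i\notin J}1/x_i\ge\mu$, because $\mu$ is the sum of the $L-q$ smallest reciprocals. Hence $(j+1)W_{j+1}\ge\mu W_j$, and
\[
W(b)\ge b^{j+1}W_{j+1}\ge\frac{b^{j+1}\mu}{j+1}\,W_j .
\]
So $|r-c_{q+1}|\le C_2/\mu$, with $C_2$ depending only on $R$. If $\mu\ge2C_2/C$, this gives $\varepsilon\ge C/2$. Otherwise \eqref{eq:small} applies. We may take
\[
\gamma=\min\Big\{\frac1{(q+1)!},\ \frac C2,\ \psi\Big(1+\frac{2C_2}C\Big)^{-q^*-1}\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For $\lambda>0$, apply Lemma~\ref{lem:two} with $s=q$ and $x_l=\lambda l$ for $1\le l\le L-q$. The discovered scheme has order at least $q$, which settles even $d$. For odd $d$, Lemma~\ref{lem:id} gives
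\[
\frac1{(q+1)!}-c_{q+1}=\E\,\Psi_{q+1}(Y_1/\lambda),
\]
where $Y_1>0$ does not depend on $\lambda$. The function $\Psi_{q+1}$ is bounded and continuous. So the right side is continuous in $\lambda$, tends to $1/(q+1)!$ as $\lambda\to\infty$, and tends to $-C$ as $\lambda\to0$. It vanishes for some $\lambda$, which gives order $q+1$.

For $s<q$, add $q-s$ items $\mcG(x)$ with distinct values of $x$ tending to $0$. Hermite interpolants depend continuously on their nodes, so the schemes discovered in $\mcP_{L,s}$ converge to the one above.
\end{proof}

\section{The barrier for general teachers}

We use Schoenberg's variation-diminishing property in the following form \cite[Ch.~5 and~7]{karlin}. If $g$ is the density of a finite sum of independent exponential variables, then a real linear combination of $r$ translates of $g$ has at most $r-1$ sign changes.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
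Suppose that $p$ is discovered and has order $k\ge3d+2$. Then $L\ge\deg p\ge k$, so $p\ne R$. By Lemma~\ref{lem:zeros},
\[
Dp-N=z^m\omega h,\qquad\omega(z)=\prod_{l=1}^{L+1-m}(1+y_lz),\qquad y_l>0,\qquad\deg h\le d-1 .
\]
Thus $F=De^z-N$ satisfies
\begin{equation}\label{eq:F}
F=z^m\omega h+O(z^{k+1}).
\end{equation}
The derivative $F^{(d+1)}$ is $e^z$ times a nonzero polynomial of degree at most $d$. So $F$ vanishes at $0$ to order at most $2d+1$. It follows that $m\le2d+1$ and $\deg\omega\ge d+2$.

Let $g$ be the density of a sum of independent exponential variables with means $y_l$. It is of class $C^d$ on $\mathbb R$, and $\int e^{-zt}g(t)\,\mathrm dt=1/\omega(z)$ near $z=0$. The function
\[
f(t)=(D(\partial_t)g)(t+1)-(N(\partial_t)g)(t)
\]
is continuous, decays exponentially at both ends, and has transform $F/\omega\ne0$. Replacing $\partial_t$ by a forward difference quotient shows that $f$ is a pointwise limit of combinations of $2d+2$ translates of $g$. So $f$ has at most $2d+1$ sign changes.

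Since $F/\omega=O(z^m)$, the first $m$ primitives of $f$, taken from $-\infty$, also decay exponentially. By Rolle's theorem each of these integrations removes at least one sign change. The $m$-th primitive $f_m$ thus has at most $2d+1-m$ sign changes, and $t^df_m(t)$ has at most $2d+2-m\le k-m-d$.

By \eqref{eq:F}, the transform of $f_m$ is $h+O(z^{k+1-m})$. So $\int t^jf_m\,\mathrm dt=0$ for $d\le j\le k-m$. In other words, $t^df_m$ is orthogonal to all polynomials of degree at most $k-m-d$. One of these polynomials changes sign exactly where $t^df_m$ does, which forces $f_m=0$. This is a contradiction.
\end{proof}

\end{document}
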